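# A short proof of the description of minimal faces of the cone of copositive matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostyukova and Tchemisova showed that the smallest face of the copositive cone containing a given closed convex set is cut out by finitely many linear equations, determined by the minimal zeros of the set. We give a short, self-contained proof that applies to every nonempty set of copositive matrices. It rests on one quadratic identity and on the compactness of the faces of a simplex. The same argument yields their representations of faces, dual cones and feasible sets, and the Dickinson–Hildebrand description of feasible directions.

**Key words.** Copositive matrix; minimal zero; minimal face; dual cone; regularization.

## 1 Introduction

A copositive program asks that a matrix depending on the decision variables lie in the cone $\mathcal{COP}^p$ of copositive matrices. Without the Slater condition, the usual optimality conditions and strong duality may fail. Facial reduction [2] repairs this by replacing the cone with its smallest face containing all feasible matrices. To use it, one needs that face explicitly.

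Minimal zeros of a copositive matrix were introduced by Hildebrand [6]. Dickinson and Hildebrand [4] characterized the cone of feasible directions at a copositive matrix and deduced from this a description of its minimal face. Kostyukova and Tchemisova [7, Theorem 4] described the minimal face of any closed convex subset of $\mathcal{COP}^p$. That is the theorem reproved here.

The proof in [7] has several stages. It identifies the minimal zeros with the vertices of a polytope and tests copositivity outside a metric neighbourhood of that polytope. It then builds a "minimally active" matrix, using an iterative procedure and a Slater-type lemma from an earlier paper. Finally, it computes the relative interior of an intersection of two cones and applies a general criterion for minimal faces.

We test copositivity on a different set: the union of those faces of the standard simplex that contain no zero. This set depends only on supports. The polytope, the distance estimates, the Slater-type lemma and the relative interior calculus all become unnecessary. The feasible-direction theorem of [4] is not needed either, and it follows from the same test in a few lines. (Our comparison with [4] concerns this logical route and is not line by line.)

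The ingredients have precedents. Subtracting a multiple of one zero from another to shrink the support occurs in [6, Section 3] and in the proof of [7, Theorem 2]. Our Lemma 1 sharpens [7, Theorem 1], and inclusion of supports already appears in [7, Proposition 1]. The lemma is also close to the copositivity criteria of Gaddum [5] and Dickinson [3], which proceed one support at a time. The contribution of this paper is the proof, in which the subtraction step, applied to a perturbed matrix, replaces the stages above.

Our aims are:

- to prove the description of the minimal face from the definitions, with no outside result;
- to obtain from it the representations of a face and of its dual cone;
- to recover by the same method the descriptions of feasible sets and feasible directions.

Section 2 contains the notation and the preliminary results, and Section 3 proves the main theorem. These two sections are the complete proof. Sections 4 and 5 give the consequences, and Section 6 concludes.

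## 2 Notation, definitions, and preliminary results

Let $P=\{1,\dots,p\}$, let $e_k$, $k\in P$, be the standard basis of $\mathbb R^p$, and let $\mathbf e=\sum_k e_k$. Vector inequalities are componentwise, and $P_+(t)=\{k:t_k>0\}$ is the support of $t\ge0$. The space $\mathcal S(p)$ of real symmetric $p\times p$ matrices carries the inner product $A\bullet B=\operatorname{trace}(AB)$. Put
$$T=\{t\ge 0:\mathbf e^\top t=1\},\qquad \mathcal{COP}^p=\{D\in\mathcal S(p):t^\top Dt\ge0\ \ \forall t\in T\}.$$
A *face* of $\mathcal{COP}^p$ is a nonempty convex subcone $F$ that contains two copositive matrices whenever it contains their sum. The smallest face containing a set $Q$ is denoted by $\operatorname{face}(Q,\mathcal{COP}^p)$.

Throughout, $Q$ is an arbitrary nonempty subset of $\mathcal{COP}^p$. As in [7], its set of *zeros* is
$$T_0(Q)=\{t\in T:t^\top Dt=0\ \ \forall D\in Q\},$$
and a zero $\tau$ is *minimal* if no other zero $t$ satisfies $P_+(t)\subseteq P_+(\tau)$. Let $Z_Q$ be the set of minimal zeros, and let
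$$M_Q(\tau)=\{k\in P:e_k^\top D\tau=0\ \ \forall D\in Q\},\qquad \tau\in Z_Q.$$

We use two elementary observations. The first is classical [1]:
$$D\in\mathcal{COP}^p,\quad t\in T,\quad t^\top Dt=0\quad\Longrightarrow\quad Dt\ge0.\tag{1}$$
Indeed, $0\le(t+\varepsilon e_k)^\top D(t+\varepsilon e_k)=2\varepsilon\, e_k^\top Dt+\varepsilon^2D_{kk}$ for all $\varepsilon>0$. In this situation the terms of $\sum_k t_k\,e_k^\top Dt=0$ are nonnegative, so they all vanish. Hence $P_+(\tau)\subseteq M_Q(\tau)$ for $\tau\in Z_Q$.

For the second, let $t,v\in T$ with $P_+(v)\subseteq P_+(t)$. Define the *reduction of $t$ by $v$* as
$$s=t-\theta v,\qquad \theta=\min_{k\in P_+(v)}t_k/v_k>0.$$
Then $s\ge0$ and $P_+(s)\subsetneq P_+(t)$, and $s\neq0$ unless $t=v$. For $B\in\mathcal S(p)$,
$$Bv\ge0\quad\Longrightarrow\quad s^\top Bs=t^\top Bt-\theta\,(t+s)^\top Bv\le t^\top Bt.\tag{2}$$
If $s\ne0$, we write $\hat s=s/\mathbf e^\top s\in T$.

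For $V\subseteq T$, define
$$\Sigma(V)=\{t\in T:\ P_+(v)\not\subseteq P_+(t)\ \ \forall v\in V\}.$$
This is the union of the faces of the simplex $T$ that contain no point of $V$. It is therefore compact, and possibly empty.

**Lemma 1.** *Let $V\subseteq T$ and $B\in\mathcal S(p)$. If $Bv\ge0$ for all $v\in V$ and $t^\top Bt\ge0$ for all $t\in\Sigma(V)$, then $B$ is copositive.*

**Proof.** Otherwise, choose $t\in T$ with $t^\top Bt<0$ and with the fewest positive components. Since $t\notin\Sigma(V)$, we can reduce $t$ by some $v\in V$. By (2), the reduction satisfies $s^\top Bs<0$. So $s\neq 0$, and $\hat s$ contradicts the choice of $t$. ∎

**Lemma 2.** *The set $Z_Q$ is finite, and $\Sigma(Z_Q)$ contains no zero of $Q$.*

**Proof.** By definition, distinct minimal zeros have distinct supports, so $Z_Q$ is finite.

Given a zero $t$, choose a zero $\tau$ with $P_+(\tau)\subseteq P_+(t)$ and with the fewest positive components. If $\tau$ were not minimal, we could reduce it by a zero $v\ne\tau$. By (1) and (2), the reduction $s\ne0$ would satisfy
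$$0\le s^\top Ds\le\tau^\top D\tau=0\qquad\forall D\in Q.$$
Then $\hat s$ would be a zero with smaller support, which is impossible. Thus $\tau\in Z_Q$, and so $t\notin\Sigma(Z_Q)$. ∎

The next statement is the easy half of the theorem. We include its proof, which is that of [7, Proposition 2].

**Proposition 1.** *Let $V\subseteq T$, and let $P_+(v)\subseteq L(v)\subseteq P$ for $v\in V$. Then*
$$\mathcal K=\{D\in\mathcal{COP}^p:e_k^\top Dv=0\ \ \forall k\in L(v),\ \forall v\in V\}\tag{3}$$
*is a face of $\mathcal{COP}^p$.*

**Proof.** Clearly $\mathcal K$ is a convex cone. Let $D_1,D_2$ be copositive with $D_1+D_2\in\mathcal K$, and let $v\in V$. Then $v^\top(D_1+D_2)v=0$, so $v^\top D_iv=0$, and (1) gives $D_iv\ge0$ for $i=1,2$. These two nonnegative vectors have a sum that vanishes on $L(v)$, so both vanish there. ∎

## 3 The minimal face of $\mathcal{COP}^p$ containing a given set

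We first choose a matrix that satisfies strictly each of the relevant inequalities that is strict somewhere on $Q$. An average will do.

**Lemma 3.** *There is a matrix $A\in\operatorname{conv}Q$ such that*
$$t^\top At>0\quad\forall t\in T\setminus T_0(Q),\qquad e_k^\top A\tau>0\quad\forall k\in P\setminus M_Q(\tau),\ \forall\tau\in Z_Q.\tag{4}$$

**Proof.** Take $D_1,\dots,D_m\in Q$ with the same linear span as $Q$, and put $A=(D_1+\dots+D_m)/m$. A linear functional that is nonnegative on $Q$ and zero at $A$ vanishes at every $D_i$, hence on all of $Q$. Apply this to $D\mapsto t^\top Dt$ and to $D\mapsto e_k^\top D\tau$. The latter is nonnegative on $Q$ by (1). ∎

**Theorem 1.** *For every nonempty set $Q\subseteq\mathcal{COP}^p$,*
$$\operatorname{face}(Q,\mathcal{COP}^p)=\mathcal K_Q:=\{D\in\mathcal{COP}^p:e_k^\top D\tau=0\ \ \forall k\in M_Q(\tau),\ \forall\tau\in Z_Q\}.$$

**Proof.** The cone $\mathcal K_Q$ contains $Q$, and it is a face by Proposition 1. Let $F$ be any face containing $Q$, and let $D\in\mathcal K_Q$. We show that $D\in F$.

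Take $A$ from Lemma 3, so that $A\in F\cap\mathcal K_Q$, and put $B=A-\varepsilon D$. For all sufficiently small $\varepsilon>0$, the following hold.

- **$B\tau\ge0$ for all $\tau\in Z_Q$.** The components with $k\in M_Q(\tau)$ vanish for both $A$ and $D$. The remaining ones are finite in number and are positive for $A$ by (4).
- **$t^\top Bt\ge0$ for all $t\in\Sigma(Z_Q)$.** This set is compact, and $t^\top At$ is positive on it by Lemma 2 and (4).

By Lemma 1, $B$ is copositive. Since $B+\varepsilon D=A\in F$ and $F$ is a face, we get $D\in F$. ∎

For closed convex $Q$, this is [7, Theorem 4]. The case $T_0(Q)=\emptyset$ is included, with $Z_Q=\emptyset$ and $\Sigma(Z_Q)=T$. For convex $Q$, the matrix $A$ belongs to $Q$, so Lemma 3 is also the existence theorem for minimally active elements [7, Theorem 2].

**Corollary 1.** *Every face $F$ of $\mathcal{COP}^p$ equals $\mathcal K_F$, and so has the form (3) with $V$ finite.*

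**Proof.** Apply Theorem 1 with $Q=F$, and use Lemma 2. ∎

**Remark 1.** The proof that $A-\varepsilon D$ is copositive used only the linear equations on $D$. So for every symmetric solution $D$ of these equations, $A\pm\varepsilon D\in\mathcal K_Q$ when $\varepsilon$ is small. The equations therefore define exactly the linear span of the minimal face. For a single matrix, this gives the extremality criterion of [4, Theorem 17].

## 4 Equivalent representations of a face and of its dual cone

The representations in [7] are stated with a different test set. For a finite nonempty $V\subseteq T$, let $\sigma(V)$ be the smallest positive component of a vector in $V$, and let
$$\Omega(V)=\{t\in T:\|t-w\|_1\ge\sigma(V)\ \ \forall w\in\operatorname{conv}V\}.$$
This set is compact and disjoint from $\operatorname{conv}V$.

**Lemma 4.**

(i) *$\Sigma(V)\subseteq\Omega(V)$.*

(ii) *$T_0(Q)\subseteq\operatorname{conv}Z_Q$, and $Z_Q$ is the set of vertices of $\operatorname{conv}T_0(Q)$.*

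**Proof.** (i) Let $t\in\Sigma(V)$. The inequality $\sum_{k\notin P_+(t)}w_k\ge\sigma(V)$ holds for every $w\in V$, hence for every $w\in\operatorname{conv}V$. Its left side is at most $\|t-w\|_1$.

(ii) By Lemma 2, a zero $t\notin Z_Q$ can be reduced by some $\tau\in Z_Q$. Then $t=\theta\tau+(1-\theta)\hat s$ with $0<\theta<1$. By (1) and (2), $\hat s$ is a zero, and it has smaller support than $t$. Induction on the size of the support gives the inclusion, so all vertices lie in $Z_Q$. Conversely, if a minimal zero $\tau$ is a convex combination of zeros with positive weights, their supports lie in $P_+(\tau)$, so they all equal $\tau$. ∎

Lemmas 1 and 4(i) together give [7, Theorem 1].

In the next proof we use four standard facts [8, Sections 14, 17, 19]. A convex cone $G$ satisfies $G^{**}=\operatorname{cl}G$, where $^*$ denotes the dual cone. Finitely generated cones are closed. The convex hull of a compact set is compact. In dimension $d$, each element of a conic hull is a nonnegative combination of at most $d$ generators.

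**Theorem 2.** *Let $F$ be a face of $\mathcal{COP}^p$, and let $W$ be a compact set with $\Sigma(Z_F)\subseteq W\subseteq T\setminus T_0(F)$. Then:*

(i) *$F$ consists of the matrices $D\in\mathcal S(p)$ such that $t^\top Dt\ge0$ for all $t\in W$ and, for every $\tau\in Z_F$,*
$$e_k^\top D\tau=0\quad\forall k\in M_F(\tau),\qquad e_k^\top D\tau\ge0\quad\forall k\in P\setminus M_F(\tau).$$

(ii) *$F^*$ consists of the matrices*
$$\sum_{i=1}^{r}\alpha_i\,\mu(i)\mu(i)^\top+\sum_{\tau\in Z_F}\big(\lambda(\tau)\tau^\top+\tau\lambda(\tau)^\top\big),\tag{5}$$
*where $0\le r\le p(p+1)/2$, $\alpha_i\ge0$, $\mu(i)\in W$, and $\lambda(\tau)\in\mathbb R^p$ satisfies $\lambda_k(\tau)\ge0$ for $k\in P\setminus M_F(\tau)$.*

**Proof.** (i) Every $D\in F$ satisfies these conditions, by (1). Conversely, they imply that $D$ is copositive by Lemma 1, and then $D\in\mathcal K_F=F$.

(ii) Let $H=\operatorname{conv}\{\mu\mu^\top:\mu\in W\}$, which is compact. Let $\Lambda$ be the finitely generated cone formed by the second sums in (5). The matrices (5) form the convex cone $G=\mathbb R_+H+\Lambda$, with $G=\Lambda$ if $W=\emptyset$. Part (i) says that $F=G^*$. It remains to show that $G$ is closed, and we may assume $W\ne\emptyset$.

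Take $A\in F$ from Lemma 3, applied to $Q=F$. Then $A\bullet L\ge0$ on $\Lambda$, and there is $c>0$ with $A\bullet C\ge c$ on $H$. Suppose that
$$Y_n=\alpha_nC_n+L_n\to Y,\qquad \alpha_n\ge0,\quad C_n\in H,\quad L_n\in\Lambda.$$
Since $c\,\alpha_n\le A\bullet Y_n$, the numbers $\alpha_n$ are bounded. Along a subsequence, $\alpha_n\to\alpha$ and $C_n\to C\in H$. Then $L_n\to Y-\alpha C$, which lies in the closed cone $\Lambda$. Hence $Y\in G$. ∎

By Lemma 2, one may always take $W=\Sigma(Z_F)$. By Lemma 4, one may take $W=\Omega(Z_F)$ when $Z_F\neq\emptyset$. The second choice, applied to the faces (3), gives the representation in [7, Lemma 3] and the closure-free formula for the dual cone in [7, Theorem 3].

## 5 Descriptions of feasible sets and feasible directions

Let $\mathcal A:\mathbb R^n\to\mathcal S(p)$ be any map, and suppose that $X=\{x:\mathcal A(x)\in\mathcal{COP}^p\}$ is nonempty. Theorem 1 with $Q=\mathcal A(X)$ gives the minimal face of a problem with this feasible set. The feasible set itself can be rewritten as follows.

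**Corollary 2.** *If $V\subseteq T_0(\mathcal A(X))$ and $\Sigma(V)\subseteq W\subseteq T$, then*
$$X=\{x\in\mathbb R^n:\ \mathcal A(x)v\ge0\ \ \forall v\in V,\quad t^\top\mathcal A(x)t\ge0\ \ \forall t\in W\}.$$

**Proof.** One inclusion follows from (1), and the other from Lemma 1. ∎

For finite nonempty $V$ and $W=\Omega(V)$, this is [7, Theorem 5]. We end with the main result of Dickinson and Hildebrand [4].

**Theorem 3.** *Let $A\in\mathcal{COP}^p$ and $B\in\mathcal S(p)$, and put $N=\{t\in T:t^\top At=t^\top Bt=0\}$. Then $A+\delta B$ is copositive for some $\delta>0$ if and only if both of the following hold:*

(a) *$t^\top Bt\ge0$ whenever $t\in T$ and $t^\top At=0$;*

(b) *$e_k^\top Bt\ge0$ whenever $t\in N$ and $e_k^\top At=0$.*

**Proof.** The necessity of (a) is clear, and that of (b) follows from (1) applied to $A+\delta B$.

Conversely, form a finite set $V$ by choosing one vector of $N$ for each support that occurs in $N$. Then $\Sigma(V)\cap N=\emptyset$. By (1) and (b), $(A+\delta B)v\ge0$ for all $v\in V$ when $\delta>0$ is small.

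By (a), $t^\top At$ is positive on the compact set $\{t\in\Sigma(V):t^\top Bt\le0\}$. So $t^\top(A+\delta B)t\ge0$ on this set for small $\delta>0$. On the rest of $\Sigma(V)$, the same inequality holds for every $\delta>0$. Lemma 1 completes the proof. ∎

## 6 Conclusions

If $Bv\ge0$, subtracting a multiple of $v$ within the nonnegative orthant cannot increase the quadratic form of $B$. Copositivity near a given matrix is therefore guaranteed by finitely many linear inequalities at the minimal zeros, together with an inequality on a compact set where the form of that matrix is strictly positive. This observation proves the description of minimal faces with no convexity or closedness assumption. It also gives the five theorems of [7] and the feasible-direction theorem of [4].
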